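\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
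\newcommand{\g}{\bm g}
\newcommand{\w}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bchi}{\bm\chi}
\newcommand{\bz}{\mathbf 0}
\newcommand{\DY}{D_{\cY}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Smoothing Needs Perturbation: Nearly Tight Lower Bounds\\
for Nonconvex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smooth nonconvex-concave minimax optimization, dual perturbation makes game
stationarity (GS) polynomially cheaper than optimization stationarity (OS). We prove
that nothing done on the primal side can replace it. We consider methods that update
the dual variable by projected gradient ascent, with or without momentum, using
adaptive step sizes in the stable range. The primal update is unrestricted: it may be
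randomized, make any number of oracle calls, and solve smoothing subproblems exactly.
Without perturbation, such a method needs $\epsilon^{-4+o(1)}$ dual steps to find an
$\epsilon$-GS, and $\epsilon^{-3+o(1)}$ if it uses momentum. These are the rates for
OS, and they exceed the oracle complexity $\epsilon^{-5/2}$ of GS. More generally, we
determine the complexity up to a factor $\epsilon^{o(1)}$ at every perturbation level
between zero and the customary $\Theta(\epsilon)$. In particular, the speed-up of
\emph{Perturbed Smoothed GDA} over \emph{Smoothed GDA} cannot be obtained by retuning
the latter.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the smooth nonconvex-concave (NC-C) problem
\begin{equation}\label{eq:prob}
\min_{\x\in\cX}\max_{\y\in\cY} f(\x,\y),
\end{equation}
in which $\cX\subseteq\R^n$ is closed and convex, $\cY\subseteq\R^d$ is compact and
convex, and $f$ is $\ell$-smooth and concave in $\y$. It models robust learning and
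the minimization of a maximum of nonconvex losses. There are two standard targets.
Optimization stationarity (OS) asks that $\x$ be nearly stationary for the value
function $\Phi=\max_{\y\in\cY}f(\cdot,\y)+\iota_{\cX}$. Game stationarity (GS) asks
that a pair $(\x,\y)$ nearly satisfy the first-order conditions of both players.

Two devices are commonly added to gradient descent-ascent (\emph{GDA}).
\emph{Smoothing} attaches a proximal term to the primal variable \citep{zhang2020}.
\emph{Dual perturbation} subtracts $\frac r2\|\y\|^2$ from the objective
\citep{lu2020,xu2023}. \citet{li2026} compared them under both targets. In their
analysis, \emph{Smoothed GDA} takes $\cO(\epsilon^{-4})$ iterations for either one.
Adding a perturbation lowers this to $\cO(\epsilon^{-3})$ for GS and changes nothing
for OS. Accelerated methods show the same pattern. They reach OS in
$\tilde\cO(\epsilon^{-3})$ steps \citep{thekumparampil2019} and, with a perturbation
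of order $\epsilon$, GS in $\tilde\cO(\epsilon^{-5/2})$ steps
\citep{lin2020,kong2021,ostrovskii2021}. Both exponents are now known to be optimal
\citep{pan2026,wu2026,zhang2026}, and a single loop attains them \citep{zhang2026}.

These results do not show that the perturbation is the cause of the speed-up. It
could be a convenience of the analysis. This is the case in convex minimization,
where regularization gives small gradients quickly \citep{nesterov2012} but
unregularized methods do as well \citep{kim2021}. The available lower bounds leave
the matter open. Oracle lower bounds apply to perturbed methods too, so they stop at
$\epsilon^{-5/2}$. Lower bounds for individual NC-C algorithms
\citep{mahdavinia2022,li2026} assume prescribed step sizes. For example, the
$\Omega(\epsilon^{-4})$ GS bound for \emph{Smoothed GDA} in
\citet[Corollary~3.1]{li2026} assumes an averaging parameter of order $\epsilon^2$.
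On the instance used there, the method differs from \emph{Perturbed Smoothed GDA}
only in that parameter. \citet{ha2026} allows a range of step-size schedules, but
treats stochastic GDA under a dual P\L{} condition.

\vskip5pt
\noindent\textbf{Our contributions.}
We first ask whether the perturbation is needed at all.
\begin{enumerate}[label=(Q1)]
\item \textbf{Can better tuning, or a better primal update, reach an $\epsilon$-GS
faster than an $\epsilon$-OS without perturbing the dual update?}
\end{enumerate}
To make this precise we introduce \emph{ascent methods}. Their dual variable follows
projected gradient ascent with step sizes at most $2/\ell$, possibly with momentum
and extragradient steps. Their primal variable is chosen by an arbitrary randomized
procedure whose oracle calls are free. We show that the answer to (Q1) is no, up to a
factor $\epsilon^{o(1)}$. An unperturbed ascent method needs $\epsilon^{-4+o(1)}$ dual
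steps without momentum and $\epsilon^{-3+o(1)}$ with it. So the gap between GS and OS
disappears when the perturbation is removed, and the optimal rate $\epsilon^{-5/2}$
is out of reach. This leads to a quantitative question.
\begin{enumerate}[label=(Q2)]
\item \textbf{How much perturbation does a given speed-up require?}
\end{enumerate}
Let $r$ bound the average perturbation parameter over the run, let $\DY$ bound the
diameter of $\cY$, and let $\Delta$ bound the initial gap in $\Phi$. Put
\begin{equation}\label{eq:kappa}
N_\epsilon:=\frac{\ell\Delta}{\epsilon^2},\qquad
\kappa_r:=\Bigl(\frac r\ell+\frac{\epsilon^2}{\ell^2\DY^2}\Bigr)^{-1}.
\end{equation}
For every $r\in[0,\epsilon/(2\DY)]$, we prove that the complexity of GS is
$N_\epsilon\kappa_r$ without momentum and $N_\epsilon\sqrt{\kappa_r}$ with it, up to a
factor $\exp(\cO(\sqrt{\log(1/\epsilon)}))$. For OS, no amount of perturbation helps.
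Table~\ref{tab:main} summarizes the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{Game Stationarity}&Optimization Stationarity\\
\cmidrule(lr){2-3}\cmidrule(lr){4-4}
Ascent methods&$r=0$&$r=\epsilon/(2\DY)$&any $r$\\
\midrule
Without momentum&$\ell^3\DY^2\Delta\,\epsilon^{-4}$&$\ell^2\DY\Delta\,\epsilon^{-3}$
&$\ell^3\DY^2\Delta\,\epsilon^{-4}$\\
With momentum&$\ell^2\DY\Delta\,\epsilon^{-3}$
&$\ell^{3/2}\DY^{1/2}\Delta\,\epsilon^{-5/2}$&$\ell^2\DY\Delta\,\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\caption{Number of dual steps taken by the best ascent method. The GS entries are
tight up to $\epsilon^{o(1)}$ and the OS entries up to constants. Our contribution is
the lower bounds. The upper bounds come from a standard scheme.}
\label{tab:main}
\end{table}

For OS it suffices to make the dual variable travel far at low speed. This does not
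work for GS, because a slowly moving dual variable already has a small residual. Our
instance instead has a descent path on which every step requires a short, fast dual
move, so that no point of the path is an $\epsilon$-GS. Each fast move also advances
a slower dual coordinate. Before the method has gone far, that coordinate flattens
the path and opens a fresh copy of it. The sequence of copies is flattened in turn on
a slower scale, and so on through about $\sqrt{\log(1/\epsilon)}$ scales. A perturbed
method holds the slow coordinates near zero and keeps its progress. An unperturbed
method cannot move the fast coordinates without moving the slow ones, so it keeps
losing its progress.

Several ingredients are borrowed. Chains whose partial derivatives all have one sign,
and their concealment by a random rotation, are from \citet{carmon2020}; see also
\citet{woodworth2017}. A smooth selector of the active link appears in
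\citet{arjevani2023}, and we smooth a maximum as in \citet{nesterov2005}. The filling
of visited wells resembles metadynamics \citep{laio2002}, and Lemma~\ref{lem:mass} is
in the spirit of the cup games of \citet{dietz1987}. To our knowledge, the multiscale
construction and its analysis are new.

\vskip5pt
\noindent\textbf{Notation.}
Unmarked norms are Euclidean. We write $\iota_{\cX}$ and $\proj_{\cX}$ for the
indicator function of $\cX$ and the projection onto it, $s_+=\max\{s,0\}$, and
$[m]=\{1,\dots,m\}$. In the proofs, $\cO(\cdot)$ and $\Theta(\cdot)$ hide absolute
constants. Exponents $o(1)$ refer to $\epsilon\to0$ with $\ell,\DY,\Delta$ fixed.

\vskip5pt
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the
results. Section~\ref{sec:frame} builds a framework common to both lower bounds, and
Section~\ref{sec:tight} proves them. Section~\ref{sec:double} gives the matching
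algorithm, and Section~\ref{sec:close} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Momentum methods may evaluate gradients outside $\cY$, so we impose the assumptions
on the convex set $\cY^+:=\{2\y-\y':\y,\y'\in\cY\}\supseteq\cY$. This only strengthens
the lower bounds.

\begin{assumption}[$\ell$-smooth]\label{ass:smooth}
The function $f$ is $C^1$. Between any two points $(\x,\y)$ and $(\x',\y')$ of
$\cX\times\cY^+$, each of $\nabla_{\x}f$ and $\nabla_{\y}f$ changes in norm by at most
$\ell(\|\x-\x'\|+\|\y-\y'\|)$.
\end{assumption}

\begin{assumption}\label{ass:concave}
Each $f(\x,\cdot)$ is concave on $\cY^+$. The sets $\cX$ and $\cY$ contain the origin,
$\cY$ has diameter at most $\DY$, and $\Phi(\bz)-\inf\Phi\le\Delta$.
\end{assumption}

We denote by $\cF$ the class of all such problems, in all dimensions.

\begin{definition}[Stationary points]
A point $\x\in\cX$ is an $\epsilon$-OS if
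$\|\prox_{\frac1{2\ell}\Phi}(\x)-\x\|\le\frac{\epsilon}{2\ell}$, where
$\prox_{\frac1{2\ell}\Phi}(\x)$ minimizes $\Phi+\ell\|\cdot-\x\|^2$. A pair
$(\x,\y)\in\cX\times\cY$ is an $\epsilon$-GS if
\[
\dist(\bz,\nabla_{\x}f(\x,\y)+\partial\iota_{\cX}(\x))\le\epsilon\quad\text{and}\quad
\dist(\bz,-\nabla_{\y}f(\x,\y)+\partial\iota_{\cY}(\y))\le\epsilon .
\]
\end{definition}

\subsection{Dual Perturbation}
\emph{Perturbed Smoothed GDA} \citep{li2026} is the iteration
\begin{equation}\label{eq:psgda}
\begin{aligned}
\x^{t+1}&=\proj_{\cX}\bigl(\x^t-c^t(\nabla_{\x}f(\x^t,\y^t)+r_{\x}(\x^t-\z^t))\bigr),\\
\y^{t+1}&=\proj_{\cY}\bigl(\y^t+\alpha^t(\nabla_{\y}f(\x^{t+1},\y^t)-r^t\y^t)\bigr),\\
\z^{t+1}&=\z^t+\beta^t(\x^{t+1}-\z^t).
\end{aligned}
\end{equation}
The term $-r^t\y^t$ is the dual perturbation. Setting $r^t=0$ gives \emph{Smoothed
GDA}, setting $r_{\x}=0$ gives \emph{Perturbed GDA}, and setting both gives
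\emph{GDA}.

\subsection{Smoothing}
The primal step in \eqref{eq:psgda} is one gradient step on a proximal subproblem.
We grant our methods the exact solution of such a subproblem. A call to the
\emph{oracle} at $(\z,\y)\in\cX\times\cY^+$ returns $f(\z,\y)$, $\nabla f(\z,\y)$ and
\[
\x(\y,\z):=\argmin_{\x\in\cX}\ f(\x,\y)+\ell\|\x-\z\|^2 .
\]

\section{Main Results}\label{sec:main}
\subsection{Ascent Methods}
\begin{definition}[Ascent method]\label{def:method}
An ascent method with horizon $T$ knows $\cX$ and $\cY$ and starts from
$\y^{-1}=\y^0=\bz$. In each round $t=0,\dots,T-1$ it does the following.
\begin{enumerate}[label=(\roman*)]
\item It calls the oracle at any number of points $(\z,\tilde\y)$. Here $\z\in\cX$ is
arbitrary, and the \emph{trial point} $\tilde\y\in\cY^+$ is within distance
$2\epsilon/\ell$ of a point of the form
\begin{equation}\label{eq:trial}
\y^t+\theta(\y^t-\y^{t-1})\qquad\text{or}\qquad
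\proj_{\cY}\bigl(\y^t+\theta(\y^t-\y^{t-1})+\alpha\g\bigr).
\end{equation}
\item It takes the dual step
\begin{equation}\label{eq:update}
\y^{t+1}=\proj_{\cY}\bigl(\y^t+\theta^t(\y^t-\y^{t-1})+\alpha^t(\g^t-r^t\w^t)\bigr).
\end{equation}
\end{enumerate}
The parameters satisfy $\theta,\theta^t\in[0,1]$, $\alpha,\alpha^t\in[0,2/\ell]$,
$r^t\ge0$ and $\w^t\in\cY$. The vectors $\g,\g^t$ are convex combinations of the dual
gradients returned so far; if there are none, the step size is zero. At the end the
method outputs any point of $\cX\times\cY$. All choices may depend on all earlier
answers and on random bits. The total number of calls is at most some $Q$, which is
independent of the dimension and otherwise arbitrary.

The method is \emph{momentum-free} if $\theta^t=0$ for all $t$. It has
\emph{perturbation level} $r$ if $\sum_{t<T}r^t\le rT$ in every run.
\end{definition}

The usual choice is $\w^t=\y^t$. The definition covers \eqref{eq:psgda} with
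$\alpha^t\le2/\ell$, as well as extragradient, heavy-ball and FISTA updates of the dual
variable. It also covers nested-loop methods that warm-start such updates. The
tolerance $2\epsilon/\ell$ accommodates trial steps that carry a perturbation of size
up to $\epsilon/\DY$.

\subsection{Lower Bounds and their Tightness}
Recall $N_\epsilon$ and $\kappa_r$ from \eqref{eq:kappa}, and note that
$\kappa_0=\ell^2\DY^2/\epsilon^2$. Our main result is the following.

\begin{theorem}[Lower bound for game stationarity]\label{thm:gs}
There is an absolute constant $C$ with the following property. Let
$\Xi:=\exp\bigl(C\sqrt{\log(2+N_\epsilon\kappa_0)}\bigr)$ and suppose that
$\min\{N_\epsilon,\kappa_0\}\ge\Xi$. Consider an ascent method with perturbation level
$r\ge0$ and horizon
\[
T\le\begin{cases}
N_\epsilon\,\kappa_r/\Xi&\text{if it is momentum-free},\\
N_\epsilon\sqrt{\kappa_r}/\Xi&\text{in general}.
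\end{cases}
\]
Then there is a problem in $\cF$ on which, with probability at least $0.99$, the pair
$(\x,\y)$ is not an $\epsilon$-GS for any queried or output primal point $\x$ and any
$\y\in\cY$.
\end{theorem}

For fixed $\ell,\DY,\Delta$ we have $\Xi=\epsilon^{-o(1)}$, so the hypothesis holds
for all small $\epsilon$. The conclusion covers every $\y\in\cY$, so averaging or
post-processing the dual iterates does not help.

\begin{theorem}[Lower bound for optimization stationarity]\label{thm:os}
There is an absolute constant $C$ with the following property. Suppose that
$\min\{N_\epsilon,\kappa_0\}\ge C$. Consider an ascent method with arbitrary $r^t$ and
horizon $T\le N_\epsilon\kappa_0/C$ if it is momentum-free, or
$T\le N_\epsilon\sqrt{\kappa_0}/C$ in general. Then there is a problem in $\cF$ on
which, with probability at least $0.99$, no queried or output primal point is an
$\epsilon$-OS.
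\end{theorem}

Both bounds are attained inside the class.

\begin{proposition}[Matching upper bounds]\label{prop:upper}
Let $\epsilon\le\min\{\ell\DY,\Delta/\DY\}$ and $0\le r\le\epsilon/(2\DY)$. There are
deterministic ascent methods with perturbation level $r$ that find an $\epsilon$-GS of
every problem in $\cF$ within $\cO(N_\epsilon\kappa_r\log(2\kappa_0))$ rounds without
momentum, and within $\cO(N_\epsilon\sqrt{\kappa_r}\log(2\kappa_0))$ rounds with it.
For $r=0$ the logarithms can be dropped, and the methods also find a $2\epsilon$-OS.
\end{proposition}

For the iteration \eqref{eq:psgda}, Theorem~\ref{thm:gs} gives bounds that do not
depend on the tuning.

\begin{corollary}[Tightness under all tunings]\label{cor:gda}
Run \eqref{eq:psgda} from the origin with arbitrary, possibly adaptive, parameters
$c^t,\beta^t,r_{\x}$. Let the dual step sizes be constant, or arbitrary in $[0,2/\ell]$.
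In the worst case over $\cF$, the number of iterations before an iterate is an
$\epsilon$-GS is at least
\begin{enumerate}[label=(\roman*)]
\item $\epsilon^{-4+o(1)}$ if $r^t=0$ for all $t$;
\item $\epsilon^{-3+o(1)}$ if $r^t$ equals any constant $r$.
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bounds of \citet[Theorems~3.3 and~B.1]{li2026} match
Corollary~\ref{cor:gda} and the momentum-free case of Theorem~\ref{thm:os}. They are
stated for a different initial gap $\Delta_{\Psi_2}$, which is at most $3\Delta$ on our
instances by \eqref{eq:gap} below. The lower bounds in that paper use instances with
initial gap $\cO(\epsilon^2/\ell)$. Ours hold when $\Delta$ stays fixed as
$\epsilon\to0$.
\end{remark}

\section{A Unified Lower-Bound Framework}\label{sec:frame}
Both hard instances are chains of $N$ identical \emph{stages}. This section shows that
two facts about a stage suffice for a lower bound: it contains no stationary point, and
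its exit stays hidden for many rounds. We call the primal coordinates \emph{latches}
and the dual coordinates \emph{fuses}.

\subsection{Chains of Stages}
Fix once and for all $C^2$ functions on $\R$, with bounded first and second
derivatives, such that
\begin{itemize}
\item $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on
$[1,\infty)$;
\item $\Lambda$ is nondecreasing with values in $[0,1]$, and $\Lambda'\ge\frac14$ on
$[-1,1]$;
\item $\Upsilon$ is bounded and nondecreasing, vanishes on $(-\infty,\frac14]$, and
$\Upsilon'\ge1+3\Gamma'$ on $[\frac12,1]$;
\item $\phi$ is nonincreasing, vanishes on $[-\frac12,\infty)$, and $\phi'=-1$ on
$(-\infty,-1]$;
\item $\psi_1$ is convex, vanishes on $(-\infty,0]$, and $\psi_1'=1$ on $[1,\infty)$.
\end{itemize}
Put $\psi_\delta(s):=\delta\psi_1(s/\delta)$. Then $0\le\psi_\delta'\le1$ and
$s-\delta\le\psi_\delta(s)\le s_+$.

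\begin{definition}[Stage]\label{def:stage}
A stage with constant $B\ge1$ is a $C^1$ function $E(v,\bxi,\bu)$ of an \emph{exit
latch} $v\in\R$, other latches $\bxi$ and fuses $\bu$. Whenever all fuses lie in
$[-1,2]$, it must satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item $E$ is convex in $\bu$, nonincreasing in each fuse and nondecreasing in each
latch. If all fuses lie in $[0,1]$, then $0\le E\le3$.
\item $|E|\le B$, $\|\nabla E\|_1\le B$, and $\nabla E$ is $B$-Lipschitz from
$\|\cdot\|_\infty$ to $\|\cdot\|_1$.
\end{enumerate}
\end{definition}

Take $N$ copies $E^i:=E(v_i,\bxi^i,\bu^i)$. Collect all latches in a vector $\bchi$ and
all fuses in a vector $\bu\in\R^d$. Define
\begin{equation}\label{eq:chain}
F(\bchi,\bu):=-\sum_{i=1}^N\pi_iE^i-\sum_{i=1}^N\Upsilon(v_i)+\sum_b\phi(\chi_b),
\qquad \pi_i:=(1-\Gamma(v_i))\prod_{k<i}\Gamma(v_k).
\end{equation}
The weights $\pi_i$ are nonnegative and sum to at most one. Given
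$\sigma\in(0,\frac1{100}]$, we call $(\bchi,\bu)$ \emph{settled} if $\bu\in[0,1]^d$
and $-\partial F/\partial\chi_b\le2\sigma$ for every latch with $\chi_b\le1$.

\begin{lemma}[Basic properties]\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $\bu\in[-1,2]^d$, the function $F$ is concave in $\bu$ and $\nabla F$ is
bounded and $C_0B$-Lipschitz. Moreover $\nabla_{\bu}F\ge\bz$ and
$\|\nabla_{\bu}F\|_1\le B$.
\item $F(\bz,\bu)\le0$ for $\bu\in[0,1]^d$, and $F(\bchi,\bz)\ge-C_0N$ for all $\bchi$.
\item If $(\bchi,\bu)$ is settled and $v_N\le1$, then some stage $i$ has $\pi_i=1$ and
$|v_i|\le1$. Each latch $\chi_b$ of that stage satisfies
\begin{equation}\label{eq:alt}
\chi_b>1\qquad\text{or}\qquad
\bigl(\,|\chi_b|\le1\ \text{ and }\ \partial E^i/\partial\chi_b\le2\sigma\,\bigr).
\end{equation}
\end{enumerate}
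\end{lemma}
The proof is in Appendix~\ref{app:chain}.

\subsection{Scaling and Rotation}\label{sec:scale}
Choose $L\ge C_0B$, a number $\gamma\ge0$, an \emph{inertia} $K_a\ge1$ for each fuse
$a$, and a polytope $\cU\subseteq[0,1]^d$ containing $\bz$. Let $U$ be a matrix with
orthonormal columns, one for each latch. Set
\begin{equation}\label{eq:scale}
\lambda:=\frac{L\epsilon}{\ell\sigma},\qquad
N:=\Bigl\lfloor\frac{\sigma^2N_\epsilon}{C_0L}\Bigr\rfloor,\qquad
R:=\frac{\DY}{2\lambda}=\frac{\sigma\sqrt{\kappa_0}}{2L},
\end{equation}
and define
\begin{equation}\label{eq:f}
f(\x,\y):=\frac{\ell\lambda^2}{L}\Bigl(F(\bchi,\bu)-\gamma\sum_aK_au_a\Bigr),\qquad
\bchi=\frac{U^\top\x}{\lambda},\quad u_a=\frac{y_a}{\lambda\sqrt{K_a}}.
\end{equation}
Let $\cY:=\{\y:\bu\in\cU\}$. Let $\cX$ be the ball of radius $\lambda R_{\x}$ about the
origin, where $R_{\x}:=1+\sigma^{-1}\sup\|\nabla_{\bchi}F\|$ and the supremum is over
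all $\bchi$ and all $\bu\in[0,1]^d$.

We will always have $\sum_aK_au_a\le R^2$ on $\cU$. Since
$(u_a-u_a')^2\le u_a+u_a'$, the diameter of $\cY$ is then at most
$\sqrt2\lambda R\le\DY$. By Lemma~\ref{lem:chain}, $f$ is $\ell$-smooth and concave in
$\y$ on $\cX\times\cY^+$, and
\begin{equation}\label{eq:gap}
\Phi(\bz)\le0,\qquad\Phi(\x)\ge f(\x,\bz)\ge-\Delta .
\end{equation}
So the problem belongs to $\cF$. In the coordinates $\bu$, the point that is projected
in \eqref{eq:update} has entries
\begin{equation}\label{eq:normal}
u_a^t+\theta^t(u_a^t-u_a^{t-1})
+\bar\alpha^t\Bigl(\frac{G^t_a}{K_a}-\gamma-\bar r^t\bar w_a^t\Bigr),\qquad
\bar\alpha^t:=\frac{\alpha^t\ell}{L}\le\frac2L,\quad\bar r^t:=\frac{r^tL}{\ell}.
\end{equation}
Here $\bar w^t_a\in[0,1]$, and $G^t$ is a convex combination of values of
$\nabla_{\bu}F$ at the queries made so far (we set $G^t=\bz$ if there are none).

\begin{lemma}\label{lem:settled}
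If $(\x,\y)$ is an $\epsilon$-GS of \eqref{eq:f}, then $(\bchi,\bu)$ is settled.
\end{lemma}
\begin{proof}
We have $\nabla_{\x}f=\frac\epsilon\sigma U\nabla_{\bchi}F$. So
$\|U\nabla_{\bchi}F+\mu\x/\lambda\|\le\sigma$ for some $\mu\ge0$, which vanishes unless
$\|\x\|=\lambda R_{\x}$. Hence $\mu\le(\|\nabla_{\bchi}F\|+\sigma)/R_{\x}\le\sigma$.
Taking the inner product with column $b$ of $U$ gives
$-\partial F/\partial\chi_b\le\sigma+\mu\chi_b$, which is at most $2\sigma$ if
$\chi_b\le1$.
\end{proof}

To track what a method can know, we maintain a set $\cS$ of \emph{revealed} latches,
initially empty. A \emph{revealing rule} enlarges $\cS$ at each oracle call, using only
$\cS$ and the fuse vector $\tilde\bu$ of the trial point. We require that, after the
enlargement, $F(\cdot,\tilde\bu)$ and $\nabla_{\bu}F(\cdot,\tilde\bu)$ do not depend on
the unrevealed latches in the region
\begin{equation}\label{eq:small}
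|\chi_b|<\tfrac14\qquad\text{for all }b\notin\cS.
\end{equation}

\begin{lemma}[Hiding]\label{lem:hide}
For every ascent method and revealing rule there are a dimension $n$ and a matrix $U$
such that, with probability at least $0.99$, every queried or output primal point
satisfies \eqref{eq:small} at the time it is produced.
\end{lemma}
The proof, in Appendix~\ref{app:hide}, adapts the usual random rotation argument.

\section{Tight Analysis}\label{sec:tight}
\subsection{Game Stationarity}
In this subsection we prove Theorem~\ref{thm:gs}. The number of scales is
$J:=1+\lceil\sqrt{\log_2(N_\epsilon\kappa_0)}\,\rceil$. Put
\begin{equation}\label{eq:param}
\tau_j:=100^{-j},\quad\tau:=\tau_J,\quad\delta:=\frac{\tau}{1000J},\quad
m:=\frac{100\cdot4^J}{\tau^2},\quad\sigma:=\frac{\delta^2}{m},\quad
M_j:=2^{J(J-j)},
\end{equation}
and write $\psi:=\psi_\delta$. Note that $M_J=1$, $M_{j-1}=2^JM_j$ and
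$M_1\ge N_\epsilon\kappa_0$.

We need a smooth version of the average of the $m$ largest entries of a vector
$\bm\zeta\in\R^{n_1}$, where $n_1>m$. With $\eta:=\delta/\log n_1$, let
\[
\Top(\bm\zeta):=\max\Bigl\{\sum_kq_k(\zeta_k-\eta\log q_k):\
0\le q_k\le\tfrac1m,\ \sum_kq_k=1\Bigr\}.
\]

\begin{lemma}\label{lem:top}
The function $\Top$ is convex and nondecreasing. Its gradient is the maximizer $\bm q$,
which is $\eta^{-1}$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. The value
$\Top(\bm\zeta)$ exceeds the average of the $m$ largest entries by an amount in
$[0,\delta]$. If $\zeta_k\ge\Top(\bm\zeta)$, then $q_k=1/m$.
\end{lemma}
\begin{proof}
The entropy is $1$-strongly concave for $\|\cdot\|_1$ and takes values in
$[0,\log n_1]$. With \citet[Theorem~1]{nesterov2005}, this gives all claims but the
last. The optimality conditions give a number $e$ such that
$\zeta_k-\eta\log q_k\ge e$ for all $k$, with equality if $q_k<1/m$. Thus
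$\Top(\bm\zeta)\ge e$, and $q_k<1/m$ implies $\zeta_k<e$.
\end{proof}

\begin{example}[The multiscale stage]\label{ex:gs}
A \emph{block} of depth $j\in\{0,\dots,J\}$ is a word in $[m]^j$. The empty word
$\varnothing$ is the root, and blocks of depth $J$ are leaves. A block $\rho$ of depth
$j-1<J$ has children $\rho1,\dots,\rho m$. It carries $m+1$ fuses
$u_{\rho,0},\dots,u_{\rho,m}$, each of inertia $M_j$. The \emph{reserve} of a block is
defined by
\begin{equation}\label{eq:reserve}
s_\varnothing:=1,\qquad s_{\rho p}:=s_\rho-u_{\rho,p-1}-u_{\rho,p}.
\end{equation}
Thus adjacent siblings share a fuse. Each block $\rho p$ with $p\ge2$ has its own latch
$\xi_{\rho p}$. We also put $\xi_\varnothing:=1$, $\xi_{\rho1}:=\xi_\rho$ and
$\xi_{\rho(m+1)}:=0$.

For a block $\nu=\rho p$ of depth $j\ge1$, write $\nu^+:=\rho(p+1)$ and define the
\emph{gate term}
\begin{equation}\label{eq:gate}
\zeta_\nu:=\Gamma(\xi_\nu)\,\psi\Bigl(s_\rho-\frac{\tau_{j-1}}2
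+\delta\bigl[s_\nu+\Lambda(\xi_{\nu^+})\,\psi(2\tau_j-s_\nu)\bigr]\Bigr).
\end{equation}
For a leaf $\nu$, define also the \emph{leaf term}
$\zeta_\nu':=\Gamma(\xi_\nu)\psi(s_\nu)$. Let $H$ be $\Top$ applied to the vector of all
gate and leaf terms, and set
\[
E:=H+\Lambda(v)\,\psi(H-\tau/8).
\]
\end{example}

When the reserve of $\nu$ runs low, its gate term pushes up the latch of the next
sibling, provided that the parent still has reserve. The exit latch is pushed only when
many terms are positive at once.

\begin{lemma}\label{lem:isstage}
Example~\ref{ex:gs} is a stage with constant $B=2^{\cO(J)}$. If the reserves are
regarded as independent variables, then $E$ is nondecreasing in each of them.
\end{lemma}
\begin{proof}
The bracket in \eqref{eq:gate} is convex in $s_\nu$. It is nondecreasing in $s_\nu$
because $\Lambda\le1$ and $\psi'\le1$. So every term is convex in the reserves, and
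nondecreasing in the reserves and the latches. These properties pass to $H$ and $E$.
The reserves are affine and nonincreasing in $\bu$.

For fuses in $[-1,2]$ we have $|s_\nu|\le4J$. The bracket lies between $s_\nu$ and
$\max\{s_\nu,2\tau_j\}$, so
\begin{equation}\label{eq:bracket}
\delta\,\bigl|s_\nu+\Lambda(\xi_{\nu^+})\psi(2\tau_j-s_\nu)\bigr|\le\tau/200 .
\end{equation}
For fuses in $[0,1]$ all terms therefore lie in $[0,1]$, and
$0\le E\le2H\le2(1+\delta)\le3$.

Each term depends on at most two latches and two reserves, and each reserve is
$2J$-Lipschitz for $\|\cdot\|_\infty$. Hence each term satisfies the bounds of
Definition~\ref{def:stage}(ii) with a constant $B_1=\cO(J^2/\delta)$. There are
$n_1\le3m^J$ terms, so $\eta^{-1}=\cO(J^2/\delta)$. By Lemma~\ref{lem:top},
$\|\nabla H\|_1\le B_1$ and $\nabla H$ is $(B_1+B_1^2/\eta)$-Lipschitz. The chain rule
gives a constant $B$ that is polynomial in $J/\delta=2^{\cO(J)}$.
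\end{proof}

We apply Section~\ref{sec:scale} with
\[
L:=\max\Bigl\{C_0B,\frac{4B}{\delta^2}\Bigr\},\qquad\gamma:=\frac{4J^2B}{R^2},\qquad
\cU:=\Bigl\{\bu\in[0,1]^d:\sum_aK_au_a\le R^2\Bigr\}.
\]
The numbers $m,B,L,1/\delta,1/\sigma$ are all $2^{\cO(J)}$. If $C$ is large, the
hypothesis of Theorem~\ref{thm:gs} therefore gives
\begin{equation}\label{eq:large}
N\ge\frac{\sigma^2N_\epsilon}{2C_0L},\qquad16J^2Bm\le R^2\le M_1,\qquad
\gamma\le\frac1{4m},\qquad T\le M_1 .
\end{equation}
Also $\bar\alpha^tB\le\delta^2/2$ for all $t$.

\subsubsection{Absence of Stationary Points}
\begin{lemma}\label{lem:static}
If $\x\in\cX$ has $v_N\le1$, then $(\x,\y)$ is not an $\epsilon$-GS for any $\y\in\cY$.
\end{lemma}
\begin{proof}
Suppose that it is. By Lemma~\ref{lem:settled}, the point is settled. We work in the
stage given by Lemma~\ref{lem:chain}(iii). If $H\ge\tau/4$, then
$\partial E/\partial v\ge\frac14(\tau/8-\delta)>2\sigma$, which contradicts
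\eqref{eq:alt}. So $H<\tau/4$. By Lemma~\ref{lem:top}, every term of value at least
$\tau/2$ has weight $1/m$ in $\nabla H$, and there are fewer than $m$ such terms. Note
also that $\partial E/\partial H\ge1$.

We claim that at every depth $j$ there is a block $\nu$ with $\xi_\nu\ge1$ and
$s_\nu\ge\tau_j$. The root is such a block. Let $\rho$ be one of depth $j-1$, and
suppose that none of its children is. Let $\nu=\rho p$ be a child with $\xi_\nu\ge1$,
so that $s_\nu<\tau_j$. By \eqref{eq:bracket}, the outer argument of $\psi$ in
\eqref{eq:gate} is at least $\tau$. Hence $\zeta_\nu\ge\tau/2$, and the outer $\psi$ has
slope one. If $p<m$ and $|\xi_{\nu^+}|\le1$, then
\[
\frac{\partial E}{\partial\xi_{\nu^+}}\ge
\frac1m\,\delta\,\Lambda'(\xi_{\nu^+})\,\psi(2\tau_j-s_\nu)
\ge\frac{\delta(\tau-\delta)}{4m}>2\sigma .
\]
So \eqref{eq:alt} forces $\xi_{\nu^+}>1$ whenever $p<m$. Starting from
$\xi_{\rho1}=\xi_\rho\ge1$, we find that all $m$ children have gate terms at least
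$\tau/2$. This is impossible, and the claim follows.

The claim gives a leaf $\nu=\rho p$ with $\zeta_\nu'\ge\tau/2$ and $\psi'(s_\nu)=1$. The
fuse $a^\star=(\rho,p)$ therefore satisfies
\begin{equation}\label{eq:fast}
K_{a^\star}=1,\qquad u_{a^\star}\le1-s_\nu<1,\qquad
\partial F/\partial u_{a^\star}\ge1/m .
\end{equation}
It remains to check that a normal vector of $\cY$ cannot cancel this derivative. Write
$\bar\y=\y/\lambda$, so that $\|\bar\y\|^2\le\sum_aK_au_a\le R^2$. The dual GS condition
says that the vector with entries
\[
e_a=K_a^{-1/2}\,\partial F/\partial u_a-(\gamma+\mu)\sqrt{K_a}-n_a
\]
has norm at most $\sigma$ for some $\mu\ge0$ and some $\bm n$. Here $\mu=0$ unless
$\sum_aK_au_a=R^2$, and $\bm n$ is normal at $\bar\y$ to the box
$\prod_a[0,\sqrt{K_a}]$. Take the inner product with $\bar\y$. Since
$\langle\bm n,\bar\y\rangle\ge0$, we get $\mu R^2\le B+\sigma R$, so
$\mu\le\frac1{16m}+\sigma$. By \eqref{eq:fast}, $n_{a^\star}\le0$. Hence
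$e_{a^\star}\ge\frac1m-\gamma-\mu>\sigma$, a contradiction.
\end{proof}

\subsubsection{The Dual Dynamics}
Projection onto $\cY$ can act like a perturbation, and a method might try to trigger it
by revisiting old stages. The term $\gamma\sum_aK_au_a$ in \eqref{eq:f} prevents this.
To see why, define for $k<t$ the weight
\begin{equation}\label{eq:h}
h_{t,k}:=\bar\alpha^k\sum_{l=k}^{t-1}\ \prod_{l'=k+1}^{l}\theta^{l'} .
\end{equation}
It is nondecreasing in $t$ and at most $\bar\alpha^k(t-k)$. It equals $\bar\alpha^k$
for a momentum-free method. The next lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}[Motion of one fuse]\label{lem:scalar}
Let $u^{t_0-1}=u^{t_0}=0$ and
\[
u^{t+1}=\proj_{[0,1]}\bigl(u^t+\theta^t(u^t-u^{t-1})+\bar\alpha^t(p^t-q^t)\bigr),
\]
where $p^t,q^t\ge0$ and $\bar\alpha^tp^t\le\delta^2/2$. Put
$P^t:=\sum_{k=t_0}^{t-1}h_{t,k}p^k$ and $A^t:=\sum_{k=t_0}^{t-1}h_{t,k}q^k$. Then for
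all $t\ge t_0$,
\begin{enumerate}[label=(\roman*)]
\item $\min\{1,P^t\}-A^t\le u^t\le\min\{1,P^t\}$;
\item $-A^t\le u^t-u^{t-1}\le\delta$;
\item $u^t\le\sum_{l=k}^{t-1}h_{t,l}(p^l-q^l)$ for some $k\in\{t_0,\dots,t\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mass}
Every projection in \eqref{eq:trial} and \eqref{eq:update} acts by clipping each $u_a$
to $[0,1]$.
\end{lemma}
\begin{proof}
A projected trial step is a dual step with $r^t=0$. So it suffices to show that the
sequence obtained by clipping \eqref{eq:normal} satisfies $\sum_aK_au^t_a\le R^2$ for
$t\le T$. Put $V_k:=\sum_{l=k}^{t-1}h_{t,l}$. By Lemma~\ref{lem:scalar}(iii), each fuse
$a$ has an index $k_a$ with
\begin{equation}\label{eq:cup}
K_au_a^t+\gamma V_{k_a}K_a\le\sum_{l=k_a}^{t-1}h_{t,l}G^l_a .
\end{equation}
Since $G^l\ge\bz$ and $\|G^l\|_1\le B$, the right-hand sides over any set of fuses sum
to at most $B$ times the largest $V_{k_a}$ in the set. Thus the fuses with
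$\gamma V_{k_a}\le1$ contribute at most $B/\gamma$ to $\sum_aK_au_a^t$. For each integer
$i\ge1$, the fuses with $2^{i-1}<\gamma V_{k_a}\le2^i$ have $\sum K_a\le2B/\gamma$.
Only $i\le2J(J-1)$ occurs, because $\gamma V_k\le T^2\le M_1^2$. The total is at most
$4J^2B/\gamma=R^2$.
\end{proof}

\subsubsection{Time Spent in a Stage}
The \emph{current} stage is the first one whose exit latch is unrevealed. A block $\nu$
of this stage is \emph{visited} if $\xi_\nu$ is the constant $1$ or a revealed latch. At
an oracle call, let $\tilde s_\nu$ denote the reserves at the trial point. We apply the
following rules to the current stage as long as one of them reveals something new,
giving priority to the first.
\begin{enumerate}[label=(R\arabic*)]
\item If $\nu=\rho p$ is visited and has depth $j$, with $p<m$,
$\tilde s_\rho\ge\tau_{j-1}/3$ and $\tilde s_\nu\le2\tau_j$, reveal $\xi_{\nu^+}$.
\item If $H\ge\tau/8$ at the trial point for some latch values obeying
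\eqref{eq:small}, reveal all latches of the stage, including its exit latch.
\end{enumerate}
The visited children of a block form an initial segment, and an unvisited block has no
visited descendant.

This is a revealing rule in the sense of Section~\ref{sec:scale}. Indeed, assume
\eqref{eq:small}. Then $\Gamma$, $\Upsilon$ and $\phi$ vanish at the unrevealed latches.
So later stages have weight zero, and terms of unvisited blocks vanish. Suppose that
$\nu=\rho p$ is visited and $\xi_{\nu^+}$ is unrevealed. Then (R1) does not apply. If
$\tilde s_\rho<\tau_{j-1}/3$, the outer $\psi$ in \eqref{eq:gate} vanishes near
$\tilde\bu$ by \eqref{eq:bracket}. If $\tilde s_\nu>2\tau_j$, the inner one does.
Finally, (R2) does not apply, so $\psi(H-\tau/8)$ vanishes near $\tilde\bu$.

Fix $U$ as in Lemma~\ref{lem:hide}, and work on the event given there. Let $t_0:=0$, and
let $t_i$ be the round in which $v_i$ is revealed. The next lemma is the core of the
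proof.

\begin{lemma}[Cost of a stage]\label{lem:cost}
If $v_i$ is revealed, then
$\displaystyle\sum_{k=t_{i-1}}^{t_i-1}h_{t_i,k}(\gamma+\bar r^k)>\delta$.
\end{lemma}
\begin{proof}
Suppose that the sum is at most $\delta$. By the monotonicity of $h_{t,k}$ in $t$,
\begin{equation}\label{eq:drag}
\sum_{k=t_{i-1}}^{t-1}h_{t,k}(\gamma+\bar r^k)\le\delta
\qquad\text{for }t_{i-1}\le t\le t_i .
\end{equation}
We show that (R2) cannot apply to stage $i$ in any of these rounds. All blocks and fuses
below belong to stage $i$.

\medskip\noindent\textbf{Step 1: The fuses record the work done.}
At an oracle call, define the \emph{work} on a non-root block $\nu$ as
\[
W_\nu:=\pi_i\sum_{\nu'}\frac{\partial E^i}{\partial s_{\nu'}}\ge0,
\]
where $\nu'$ runs over $\nu$ and its descendants. Put $W_{\rho0}=W_{\rho(m+1)}=0$. By
\eqref{eq:reserve},
\begin{equation}\label{eq:work}
\frac{\partial F}{\partial u_{\rho,p}}=W_{\rho p}+W_{\rho(p+1)},\qquad\text{and}\qquad
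\sum_pW_{\rho p}\le W_\rho\quad\text{if }\rho\ne\varnothing .
\end{equation}
The reserve of a block occurs only in its own terms and in the gate terms of its
children. So $W_\nu=0$ while $\nu$ is unvisited. All work is zero before the stage
becomes current, since then $\pi_i=0$. These properties are preserved by convex
combinations. Let $W^k_\nu$ be the work that corresponds to $G^k$, and let
\[
\cW^t_\nu:=\sum_{k=t_{i-1}}^{t-1}h_{t,k}W_\nu^k .
\]
This is nondecreasing in $t$. Define \emph{ideal reserves}, which are nonincreasing in
$t$, by
\begin{equation}\label{eq:ideal}
S^t_\varnothing:=1,\qquad
S^t_{\rho p}:=S^t_\rho-\frac{\cW^t_{\rho(p-1)}+2\cW^t_{\rho p}+\cW^t_{\rho(p+1)}}{M_j},
\end{equation}
where $j$ is the depth of $\rho p$.

By Lemmas~\ref{lem:mass} and~\ref{lem:scalar}(i), the fuses of the stage satisfy
$u_a^t=0$ for $t\le t_{i-1}$. So Lemma~\ref{lem:scalar} applies from round $t_{i-1}$.
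For the fuse $a=(\rho,p)$ it applies with
$P_a^t=(\cW^t_{\rho p}+\cW^t_{\rho(p+1)})/M_j$, and $A^t\le\delta$ by \eqref{eq:drag}.
Hence $|u_a^t-\min\{1,P^t_a\}|\le\delta$ and $|u_a^t-u_a^{t-1}|\le\delta$. A trial point
of round $t$ satisfies
\[
|\tilde u_a-u_a^t|\le\delta+\frac2L(B+\gamma)+\frac{2\sigma}L\le2\delta .
\]
Now $S^t_\nu$ is the reserve of $\nu$ at the fuse values $P^t_a$. Replacing these values
by $\min\{1,P_a^t\}$ does not change the positive part of any reserve. Each reserve
involves at most $2J$ fuses, so at every trial point of round $t$,
\begin{equation}\label{eq:close}
\bigl|(\tilde s_\nu)_+-(S^t_\nu)_+\bigr|\le6J\delta\le\tau/100 .
\end{equation}
Call a block \emph{live} in round $t$ if it is visited and $S^t_\nu>0$. The parent of a
live block is live.

\medskip\noindent\textbf{Step 2: Opening a gate takes work.}
Fix a block $\rho$ of depth $j-1$, and write $\omega^t_p:=\cW^t_{\rho p}/M_j$. Suppose
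that (R1) reveals $\xi_{\rho(p+1)}$ in round $t'$. By \eqref{eq:close},
$S^{t'}_\rho\ge30\tau_j$ and $S^{t'}_{\rho p}\le3\tau_j$. Also $\omega^{t'}_{p+1}=0$,
because $\rho(p+1)$ was unvisited in all earlier rounds. So \eqref{eq:ideal} gives
$\omega^{t'}_{p-1}+2\omega^{t'}_p\ge0.9\,S^{t'}_\rho$. By monotonicity,
\begin{equation}\label{eq:open}
\omega^t_{p-1}+2\omega^t_p\ge0.9\max\{S^t_\rho,\,30\tau_j\}
\qquad\text{for }t'\le t\le t_i .
\end{equation}

\medskip\noindent\textbf{Step 3: A live block has at most two live children.}
Let $\rho$ be live in round $t$, and let $\rho(p+2)$ be visited, where $p\ge1$. Then
\eqref{eq:open} holds for both $p$ and $p+1$. Therefore
\[
\omega^t_{p-1}+2\omega^t_p+\omega^t_{p+1}\ \ge\
\tfrac34(\omega^t_{p-1}+2\omega^t_p)+\tfrac12(\omega^t_p+2\omega^t_{p+1})\ \ge\
\tfrac54\cdot0.9\,S^t_\rho\ \ge\ S^t_\rho ,
\]
and $\rho p$ is not live. So only the last two visited children of $\rho$ can be live.
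It follows that at most $2^j$ blocks of depth $j$ are live.

\medskip\noindent\textbf{Step 4: A live block has at most $2^J/\tau$ visited children.}
Let $\rho$ be live, of depth $j-1$, with $l+1$ visited children. Summing
\eqref{eq:open} over $p\le l$ gives $\sum_p\cW^t_{\rho p}\ge9l\tau M_j$. If
$\rho\ne\varnothing$, then $0<S^t_\rho\le1-2\cW^t_\rho/M_{j-1}$. By \eqref{eq:work},
$\sum_p\cW^t_{\rho p}\le M_{j-1}=2^JM_j$. If $\rho=\varnothing$, then \eqref{eq:work},
\eqref{eq:drag} and \eqref{eq:large} give
\[
\sum_p\cW^t_{\rho p}\le B\sum_{k=t_{i-1}}^{t-1}h_{t,k}\le\frac{B\delta}\gamma
\le R^2\le M_1 .
\]
In both cases $l\le2^J/(9\tau)$, so $l+1\le2^J/\tau$.

\medskip\noindent\textbf{Step 5: Few terms are large.}
Consider a trial point and latch values obeying \eqref{eq:small}. Terms of unvisited
blocks vanish. By \eqref{eq:close} and \eqref{eq:bracket}, the gate term of a block
vanishes unless its parent is live. By \eqref{eq:close}, a leaf term is at most
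$\tau/100$ unless the leaf is live. By Steps~3 and~4, the number of terms exceeding
$\tau/100$ is therefore at most
\[
(2^J-1)\,2^J/\tau+2^J\le4^J/\tau .
\]
Each term is at most $2$. Lemma~\ref{lem:top} and the choice of $m$ give
\[
H\le\frac\tau{100}+\frac{2\cdot4^J}{\tau m}+\delta<\frac\tau8 .
\]
So (R2) does not apply in round $t_i$, a contradiction.
\end{proof}

\subsubsection{Completing the Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:gs}.]
We work on the event of Lemma~\ref{lem:hide}. If $v_N$ is never revealed, then
$|v_N|<\frac14$ at every queried or output point, and Lemma~\ref{lem:static} gives the
result. Suppose that it is revealed, and put
$b_i:=\sum_{k=t_{i-1}}^{t_i-1}\bar\alpha^k(\gamma+\bar r^k)$. We have
$\bar\alpha^k\bar r^k\le2r^k/\ell$ and
$\bar\alpha^k\gamma\le2J^2\delta^2/R^2\le1/R^2$. By \eqref{eq:scale},
\[
\sum_{i=1}^Nb_i\le T\Bigl(\frac{2r}\ell+\frac{4L^2}{\sigma^2\kappa_0}\Bigr)
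\le\frac{4L^2}{\sigma^2}\cdot\frac T{\kappa_r}.
\]
For a momentum-free method, Lemma~\ref{lem:cost} says that $b_i>\delta$. Hence
\[
T>\frac{\delta\sigma^2}{4L^2}\,N\kappa_r .
\]
In general it gives $(t_i-t_{i-1})b_i>\delta$. By the Cauchy--Schwarz inequality,
$N\sqrt\delta<(T\sum_ib_i)^{1/2}$. Hence
\[
T>\frac{\sqrt\delta\,\sigma}{2L}\,N\sqrt{\kappa_r}.
\]
By \eqref{eq:large}, these bounds are at least $2^{-\cO(J)}N_\epsilon\kappa_r$ and
$2^{-\cO(J)}N_\epsilon\sqrt{\kappa_r}$. For large $C$ they contradict the assumption on
$T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gda}.]
Let $\epsilon<\ell\DY/4$. Two examples on $\cY=[0,\DY]$ dispose of large parameters.
If the step size is a constant $\alpha>2/\ell$, take $f=-\frac\ell2(y-\DY/2)^2$. The
iterates alternate between $0$ and $\DY$, where the dual residual is
$\ell\DY/2>\epsilon$. If $\alpha^t\le2/\ell$ and $r>2\epsilon/\DY$, take $f=2\epsilon y$.
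By induction, $y^t\le\max\{2\epsilon/r,4\epsilon/\ell\}<\DY$, so the dual residual is
always $2\epsilon$. In the remaining cases Theorem~\ref{thm:gs} applies, with
$\kappa_0=\ell^2\DY^2/\epsilon^2$ in (i) and $\kappa_r\ge\ell\DY/(3\epsilon)$ in (ii).
\end{proof}

\subsection{Optimization Stationarity}
For OS, a stage with one slow fuse is enough.

\begin{example}\label{ex:os}
Let $E(v,u):=1-u+\frac12\Lambda(v)\,\psi_{1/4}(u-\frac12)$. This is a stage with an
absolute constant $B$, and $-1\le\partial E/\partial u\le-\frac12$. In
Section~\ref{sec:scale} take $\sigma=\frac1{100}$, $L=100C_0B$, $\gamma=0$, all inertias
equal to $R^2$, and $\cU=\{\bu\ge\bz:\sum_iu_i\le1\}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:os}.]
For large $C$ we have $R\ge1$ and $N=\Theta(N_\epsilon)$. We reveal $v_i$ once all
earlier exit latches are revealed and a trial point has $\tilde u_i\ge\frac12$. This is
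a revealing rule, and we work on the event of Lemma~\ref{lem:hide}.

First suppose that an $\epsilon$-OS $\x$ has $|v_N|<\frac14$. Let $(\hat\x,\hat\y)$ be a
saddle point of the convex-concave function $f(\x',\y)+\ell\|\x'-\x\|^2$ on
$\cX\times\cY$. Then $\hat\x=\prox_{\frac1{2\ell}\Phi}(\x)$, so
$\|\hat\x-\x\|\le\epsilon/(2\ell)$. It follows that $(\hat\x,\hat\y)$ is an
$\epsilon$-GS and that $\hat v_N\le1$. Let $i$ be the stage given by
Lemmas~\ref{lem:settled} and~\ref{lem:chain}(iii). Since $\pi_i=1$ and $\hat\y$ maximizes
$f(\hat\x,\cdot)$, we have $\hat u_i=1$. Then
$\partial E^i/\partial v_i\ge\frac1{32}>2\sigma$, contradicting \eqref{eq:alt}. So the
method must reveal $v_N$.

Next we bound the speed of a fuse. The projection onto $\cU$ maps each coordinate to at
most its positive part. So $u_i$ stays at zero until stage $i$ is current, and
afterwards \eqref{eq:normal} gives
\[
u_i^{t+1}-u_i^t\le\theta^t(u_i^t-u_i^{t-1})_++\varrho,\qquad
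\varrho:=\frac2{LR^2}\le\frac1{50}.
\]
After $k$ rounds in the stage, $u_i$ and its last increment are thus at most
$\varrho k^2$, and at most $\varrho k$ without momentum. Since
$\varrho+2\sigma/L\le\frac1{10}$, a trial point then has
$\tilde u_i\le2\varrho k^2+\frac1{10}$, respectively
$\tilde u_i\le2\varrho k+\frac1{10}$. So each of the $N$ stages takes at least
$(5\varrho)^{-1/2}$ rounds, and at least $(5\varrho)^{-1}$ without momentum. Since
$1/\varrho=\Theta(\kappa_0)$, the theorem follows.
\end{proof}

\section{Double-loop Algorithm: Matching Upper Bounds}\label{sec:double}
The algorithm below is the standard inexact proximal point scheme; compare
\citet{ostrovskii2021} and \citet[Section~6]{li2026}. We include its analysis to confirm
that it fits Definition~\ref{def:method} at every perturbation level.

\begin{proof}[Proof of Proposition~\ref{prop:upper}.]
Define
\[
\Psi(\x,\y,\z):=f(\x,\y)+\ell\|\x-\z\|^2-\tfrac r2\|\y\|^2,\quad
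d(\y,\z):=\min_{\x\in\cX}\Psi(\x,\y,\z),\quad p(\z):=\max_{\y\in\cY}d(\y,\z).
\]
The function $\Psi$ is $\ell$-strongly convex in $\x$, so $\x(\cdot,\z)$ is
$1$-Lipschitz. Thus $d(\cdot,\z)$ is $r$-strongly concave on $\cY^+$, and its gradient
$\nabla_{\y}f(\x(\y,\z),\y)-r\y$ is $3\ell$-Lipschitz. This gradient costs two oracle
calls.

For a fixed center $\z$, run projected gradient ascent or FISTA on $d(\cdot,\z)$ from
the current $\y$, with step size $\alpha=1/(3\ell)$. A FISTA step with extrapolation
parameter $\theta$ is \eqref{eq:update} with $\theta^t=\theta(1-\alpha r)$ and
$\w^t=\y^t$. Let $D$ be the initial distance to a maximizer. After $k$ steps the gap
$p(\z)-d(\y,\z)$ is $\cO(\ell D^2/k)$ and $\cO(\ell D^2/k^2)$, respectively
\citep[Theorems~3.1 and~4.4]{beck2009}. If $r>0$, then $\cO(\ell/r)$ or
$\cO(\sqrt{\ell/r})$ steps therefore halve the distance, and we may restart the momentum.
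Since $\min\{\kappa_0,\ell/r\}\le2\kappa_r$, the gap falls below
$e:=\epsilon^2/(1000\ell)$ within $\cO(\kappa_r\log(2\kappa_0))$ or
$\cO(\sqrt{\kappa_r}\log(2\kappa_0))$ steps. No logarithm is needed if $r=0$.

Take one more plain ascent step, from $\y$ to $\y^+$, and set $\x:=\x(\y^+,\z)$. This
step increases $d$ by at least $\frac{3\ell}2\|\y^+-\y\|^2$ and by at most $e$. So the
dual residual of $f$ at $(\x,\y^+)$ is at most
$6\ell\|\y^+-\y\|+r\DY\le\epsilon$. The primal residual is at most $2\ell\|\x-\z\|$.
Let $\x^\star$ minimize $\max_{\y\in\cY}\Psi(\cdot,\y,\z)$. Then
\[
\tfrac\ell2\|\x-\x^\star\|^2\le\Psi(\x^\star,\y^+,\z)-d(\y^+,\z)\le e,
\]
so $\|\x-\x^\star\|\le\epsilon/(20\ell)$.

If $2\ell\|\x-\z\|\le\epsilon$, we stop. Then $(\x,\y^+)$ is an $\epsilon$-GS, and for
$r=0$ the center $\z$ is a $2\epsilon$-OS. Otherwise we move the center to $\x$, and
\[
p(\x)\le p(\z)-\ell\|\x^\star-\z\|^2+\ell\|\x^\star-\x\|^2
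\le p(\z)-\frac{\epsilon^2}{5\ell}.
\]
Since $p(\bz)-\inf p\le\Delta+r\DY^2/2\le2\Delta$, a center that starts at the origin
moves at most $10N_\epsilon$ times.
\end{proof}

\section{Closing Remarks}\label{sec:close}
For methods that update the dual variable by gradient ascent, the advantage of GS over
OS comes from the dual perturbation, and its size is set by the average perturbation
parameter. Smoothing cannot supply it, even when the smoothing is exact.

Three questions remain. First, we do not know whether the factor $\Xi$ can be removed.
Second, Theorem~\ref{thm:gs} holds at every perturbation level, but we match it only for
$r\le\epsilon/(2\DY)$. A time-varying perturbation with a much larger average might beat
$\epsilon^{-3}$ without momentum. Third, Definition~\ref{def:method} does not cover
coordinate-wise adaptive dual steps, or momentum recursions of other forms such as that
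of \citet{zhang2026}. Our argument uses the fact that all fuses receive a gradient with
the same weight, so it would be of interest to know whether preconditioning can take
the place of perturbation.

\appendix
\section{Useful Lemmas}
\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Write $\Gamma_k:=\Gamma(v_k)$, and put $\pi_{N+1}:=\prod_{k\le N}\Gamma_k$ and
$E^{N+1}:=0$. The weights $\pi_1,\dots,\pi_{N+1}$ are multilinear in the $\Gamma_k$ and
sum to one. Direct differentiation gives, for $k<l$,
\begin{equation}\label{eq:pi}
\sum_i\Bigl|\frac{\partial\pi_i}{\partial\Gamma_k}\Bigr|=2\prod_{j<k}\Gamma_j,\qquad
\sum_i\Bigl|\frac{\partial^2\pi_i}{\partial\Gamma_k\partial\Gamma_l}\Bigr|
=2\prod_{j<l,\ j\ne k}\Gamma_j .
\end{equation}

(i) All claims but the Lipschitz bound are immediate. The function $1-\Gamma$ is
nonnegative with bounded second derivative, so $(\Gamma')^2\le C_1(1-\Gamma)$ for an
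absolute constant $C_1$. Also
\[
\sum_k(1-\Gamma_k)\prod_{j<k}\Gamma_j\le1,\qquad
\sum_{k<l}(1-\Gamma_k)(1-\Gamma_l)\prod_{j<l,\ j\ne k}\Gamma_j\le1 .
\]
Indeed, consider independent trials with success probabilities $\Gamma_j$. The summands
are the probabilities that the first failure is at $k$, and that the first two failures
are at $k$ and $l$. Now differentiate along any line with a Euclidean unit direction.
By \eqref{eq:pi} and the Cauchy--Schwarz inequality,
\[
\sum_i|\pi_i'|\le2\sqrt{C_1},\qquad\sum_i|\pi_i''|\le2\sup|\Gamma''|+4C_1 .
\]
Along the same line, $E^i$ and its first two derivatives are bounded by $B$ almost
everywhere. So $\sum_i\pi_iE^i$ has second derivative $\cO(B)$ along every such line,
and its gradient is $\cO(B)$-Lipschitz. The other terms of $F$ are separable with
bounded second derivatives.

(ii) We have $F(\bz,\bu)=-E^1\le0$ and $F(\bchi,\bz)\ge-3-N\sup\Upsilon$.

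(iii) The derivatives $\partial\pi_i/\partial\Gamma_k$ sum to zero over $i$, and
$E^i\in[0,3]$. So \eqref{eq:pi} gives $|\sum_iE^i\,\partial\pi_i/\partial\Gamma_k|\le3$.
By the choice of $\Upsilon$, every latch $\chi_b$ of any stage $i$ satisfies
\[
-\frac{\partial F}{\partial\chi_b}\ \ge\ \pi_i\frac{\partial E^i}{\partial\chi_b}
+|\phi'(\chi_b)|+\mathbf 1\bigl\{\chi_b\text{ is an exit latch with value in }
[\tfrac12,1]\bigr\}.
\]
All three terms are nonnegative. So at a settled point every latch exceeds $-1$, and no
exit latch lies in $[\frac12,1]$. Let $i$ be the first index with $v_i\le1$. Then
$v_i<\frac12$ and $\pi_i=1$, and the displayed inequality gives \eqref{eq:alt}.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Let $n_0$ be the number of latches, and draw $U\in\R^{n\times n_0}$ uniformly among
matrices with orthonormal columns $U_b$. Let $f_{\cS}$ be $f$ with the unrevealed latches
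set to zero. Consider a simulated run in which each call first enlarges $\cS$ and is then
answered from $f_{\cS}$. We extend the method arbitrarily to answers that no problem
could produce, keeping its primal points in $\cX$ and its number of calls at most $Q$.

In this run we may sample each column of $U$ when it is revealed. Given the past, an
unrevealed column is then uniform on the unit sphere of a subspace of dimension at least
$n-n_0$. A primal point $\z$ produced from the past has norm at most $\lambda R_{\x}$. By
concentration on the sphere, $|\langle U_b,\z\rangle|\ge\lambda/4$ has conditional
probability at most $2\exp(-(n-n_0)/(32R_{\x}^2))$. Neither $R_{\x}$ nor $Q$ depends on
$n$. For large $n$, a union bound over $n_0(Q+1)$ events shows that all primal points of
the simulated run satisfy \eqref{eq:small} with probability at least $0.99$.

On this event the simulated answers are the true ones. For values and gradients, this is
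the defining property of a revealing rule. The proximal point $\x$ of $f_{\cS}$ satisfies
$\nabla_{\x}f_{\cS}(\x,\tilde\y)+2\ell(\x-\z)+\mu\x=\bz$ for some $\mu\ge0$. For
$b\notin\cS$ this gives
\[
\langle U_b,\x\rangle=\frac{2\ell}{2\ell+\mu}\langle U_b,\z\rangle .
\]
So $\x$ satisfies \eqref{eq:small}, and $\nabla_{\x}f=\nabla_{\x}f_{\cS}$ at
$(\x,\tilde\y)$. By strong convexity, $\x$ is also the proximal point of $f$. Averaging
over $U$ gives a fixed matrix with the required property.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Write $\dot u^t:=u^t-u^{t-1}$, and define $\dot P^t,\dot A^t$ in the same way, with
$\dot P^{t_0}=\dot A^{t_0}=0$. By \eqref{eq:h},
\[
\dot P^{t+1}=\theta^t\dot P^t+\bar\alpha^tp^t\ge0,\qquad
\dot A^{t+1}=\theta^t\dot A^t+\bar\alpha^tq^t\ge0 .
\]
Since $u^t\in[0,1]$, the increment $\dot u^{t+1}$ lies between $0$ and
$\theta^t\dot u^t+\bar\alpha^t(p^t-q^t)$. By induction,
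$-\dot A^t\le\dot u^t\le\dot P^t$. This gives the upper bound in (i) and the lower bound
in (ii).

If $u^k=1$ for some $k\le t$, then $u^t\ge1-A^t$. Otherwise clipping never lowered an
increment up to time $t$. Then $\dot u^k\ge\dot P^k-\dot A^k$ for $k\le t$ by induction,
and $u^t\ge P^t-A^t$. This proves (i).

For (ii), put $c:=\delta^2/2$ and note that $\dot u^{k+1}\le(\dot u^k)_++c$. If
$\dot u^t=w>0$, then $\dot u^{t-l}\ge w-lc$ as long as the right-hand side is positive.
Hence $1\ge\sum_{l\ge0}(w-lc)_+\ge w^2/(2c)$, and $w\le\delta$.

For (iii), let $k$ be the last index in $\{t_0,\dots,t\}$ with $u^k=0$. Then
$\dot u^k\le0$, and no clipping at zero occurs between $k$ and $t$. So
$\dot u^{l+1}\le\theta^l\dot u^l+\bar\alpha^l(p^l-q^l)$ for $k\le l<t$. Unrolling this
recursion and summing gives the claim.\qed

\end{document}
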